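\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\Tay}{\mathsf{T}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\im}{\operatorname{Im}}

\title{How Many Bits Fit in a Latent Dimension?\\
Optimal Mapping Functions for Combinatorial Bayesian Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian optimization over a large combinatorial space is often carried out by mapping the space into $\bbR^d$ and using a standard kernel there.
The hope is that a small $d$ frees the regret from the number $N=2^m$ of combinations.
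We determine how far this can succeed.
The mapping and the kernel hyperparameters are arbitrary, and we ask only that the model can approximate the bounded linear objectives.
For the Mat\'ern $1/2$, $3/2$ and $5/2$ kernels, the best possible model has the minimax regret of an unstructured bandit with $N$, $N/2^d$ and $N/4^d$ arms, up to $N^{o(1)}$ and logarithmic factors.
A latent dimension therefore carries exactly zero, one or two bits, and the remaining bits must be searched exhaustively.
A random linear mapping does worse.
With an isotropic Mat\'ern $5/2$ kernel it leaves $N^{1-o(1)}$ arms even when $d=0.99m$, whereas a nonlinear mapping has regret polynomial in $m$ at $d=m/2$.
For the squared exponential kernel the optimal number of arms is $\binom{d+\lceil N^{1/d}\rceil}{d}^{\Theta(1)}$, which grows doubly exponentially with the compression ratio $m/d$.
\end{abstract}

\section{Introduction}

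Bayesian optimization chooses the evaluations of a costly objective with the help of a surrogate model, usually a Gaussian process with a Mat\'ern or squared exponential (SE) kernel.
These kernels live on Euclidean space, while many design problems are discrete.
A widespread remedy is to send each combination to a point of $\bbR^d$, using a random matrix \citep{kim}, a dictionary \citep{deshwal} or a trained encoder \citep{gomez,maus}.

\citet{kim} map $N=2^m$ combinations into a convex polytope by a random $d\times m$ matrix and fit a Mat\'ern $5/2$ surrogate.
Their aim is to avoid combinatorial explosion.
Yet their regret bound after $T$ evaluations is of order $\sqrt{NT}$ up to logarithms, which is also the regret of treating all combinations as unrelated.
They leave a tighter, kernel-specific bound to future work.
Behind this lies a question about the whole approach: \emph{how much can any mapping to $d$ dimensions reduce the regret?}

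The question needs one condition, since a model that contains no interesting objective is trivially easy to optimize.
We impose a weak one.
The reproducing kernel Hilbert space (RKHS) ball on which the guarantee is given should approximately contain the bounded linear functions of the $m$ bits.
The thumbs-up benchmark of \citet{kim} is such a function after normalization.

\paragraph{Contributions.}
We prove lower bounds for all mappings, linear or not, and all hyperparameters, and we construct mappings that match them.
For Mat\'ern kernels this gives the exact exponent of the regret (Theorem~\ref{thm:matern}), with a phase transition at $d=m/2$ for Mat\'ern $5/2$.
For the random mapping we show that the dependence $\sqrt N$ cannot be improved in the exponent at any fixed compression ratio above one (Theorem~\ref{thm:random}).
For the SE kernel we determine the exponent up to a constant factor (Theorem~\ref{thm:se}).
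In particular, neither kernel family permits regret polynomial in $m$ with $d=o(m)$.

\section{Related Work}

Random embeddings were introduced to Bayesian optimization by \citet{wang} for objectives with few effective directions.
On discrete spaces, \citet{baptista} and \citet{oh} model the objective directly, while \citet{kim} reduce the dimension first.
\citet{deshwal} note that a Gaussian projection leaves the number of points unchanged, and they improve the regret bound with an embedding that merges points.
\citet{long} bound the error of latent space optimization by a rate in $d$ plus a representation gap.
\citet{maus} describe from experiments the tension between a latent space too small to be faithful and one too large to search.
These works give no lower bound over mappings.

For a \emph{given} kernel and domain, the regret is well understood.
Upper bounds use the information gain \citep{srinivas}, whose sharp rates are given by \citet{janz}.
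Lower bounds hide a bump in the objective \citep{scarlett}, and \citet{ma} prove a general one in terms of the effective dimension.
Our Lemma~\ref{lem:regret} is a routine argument of this type.
The difficulty here is that the designer chooses the $N$ points, the length scale and the amplitude, and that $d$ grows with $m$.

Several of our tools come from elsewhere.
Kernel models become polynomial or spline models in the flat limit \citep{driscoll,barthelme}, and local polynomial models were used for bandits by \citet{liu}.
The sign pattern bound of \citet{warren} would give $(Ckm/d)^d$ where we need $(2k)^d$.
We count components of a sublevel set of a holomorphic map instead.
This is close to the count of islands by \citet{buhovsky}, but we must control the dependence on the dimension, and for that we use the Monge--Amp\`ere methods of \citet{demailly}.
The random center in Lemma~\ref{lem:local} is borrowed from the proof of the dual Sudakov inequality \citep{ledoux}.
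The SE bound uses an inequality of \citet{depalma}.

\section{Combinatorial Bayesian Optimization}

Let $\calC=\{-1,1\}^m$ and $N=2^m$, with $m\ge64$.
At iteration $t$, a possibly randomized algorithm picks $\bc_t\in\calC$ and observes $f(\bc_t)$ plus independent standard Gaussian noise.
Its cumulative regret is $R_T=\sum_{t\le T}(f(\bc_t)-\min f)$.

A \emph{model} consists of a mapping $\phi:\calC\to\bbR^d$ and a kernel $K$ on $\bbR^d$.
Its objective class and minimax regret are
\[
\calF=\{g\circ\phi:\ \|g\|_K\le1,\ \|g\circ\phi\|_\infty\le1\},
\qquad
R_T^*=\inf_{\text{algorithms}}\ \sup_{f\in\calF}\ \bbE R_T .
\]
The amplitude of $K$ is unrestricted, so using the unit ball loses no generality.
Separate length scales for the coordinates, input warping and neural encoders are all absorbed in $\phi$.

The model is \emph{$\delta$-expressive} if there are functions $g_1,\dots,g_m$ with
\begin{equation}\label{eq:expr}
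\|g_j\|_K\le1,\qquad |g_j(\phi(\bc))-c_j|\le\delta\quad\text{for all }\bc\in\calC .
\end{equation}
Equivalently, the unit ball approximates within $\delta$ every linear objective $\sum_jw_jc_j$ with values in $[-1,1]$.
We always take $0<\delta\le1/100$.
Then $\phi$ is injective and $K(x,x)\ge0.98$.

Both kernel families have the form
\[
K(x,x')=\int_0^\infty e^{-s|x-x'|^2/2}\,\mu(ds).
\]
For the SE kernel, $\mu$ is a point mass of arbitrary weight.
For the Mat\'ern kernel with smoothness $\nu$ and length scale $\ell$, it is $\mu(ds)=a\,s^{-\nu-1}e^{-\nu/(\ell^2s)}ds$ with $a>0$.
We take $\nu$ to be a fixed non-integer, as is usual in practice.

Let $\bbF_d$ be the Fock space of entire functions on $\bbC^d$ with norm $\|h\|^2=\sum_n\|\nabla^nh(0)\|_F^2/n!$, where $\|\cdot\|_F$ is the Frobenius norm.
Its reproducing kernel is $e^{z\cdot\bar w}$, so $|h(z)|\le\|h\|e^{|z|^2/2}$.
For real $x$, the map $h\mapsto e^{-x\cdot z-|x|^2/2}h(x+z)$ is an isometry of $\bbF_d$.
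Factoring the Gaussian kernel shows that each $g$ with $\|g\|_K\le1$ can be written as
\begin{equation}\label{eq:rep}
g(x)=\int e^{-s|x|^2/2}\,h_s(\sqrt s\,x)\,\mu(ds),\qquad \int\|h_s\|^2\mu(ds)\le1 .
\end{equation}
For an interval $I$, let $g^I$ be the part of this integral with $s\in I$.
It lies in the unit ball of the kernel with mixing measure $\mu|_I$.
By the reproducing property, its $n$th derivative in a unit direction has square at most $(2n-1)!!\int_Is^nd\mu$.
Writing $\Tay_y$ for the Taylor polynomial of degree $k$ at $y$, we get
\begin{equation}\label{eq:taylor}
|g^I(x)|^2\le\mu(I),\qquad
|g^I(x)-\Tay_yg^I(x)|^2\le|x-y|^{2k+2}\int_Is^{k+1}d\mu .
\end{equation}

\section{Proposed Method}

Our mapping places the combinations in small clusters.
Within a cluster, every bit is nearly a polynomial of low degree, and so is every member of $\calF$.
The resulting procedure is Algorithm~\ref{alg}.

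\begin{algorithm}[t]
\caption{Optimization with a packed mapping function}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Number of bits $m$, latent dimension $d$, degree $k$, horizon $T$.
\STATE Form the cells $\calC_1,\dots,\calC_n$ and the code $\psi$ of Lemma~\ref{lem:code}.
\STATE Let $W$ be the space of functions on $\calC$ that, on each cell, are polynomials of degree at most $k$ in $\psi(\bc)$.
\STATE Run phased elimination for the linear bandit with arms $\calC$ and objective space $W$, for $T$ iterations.
\end{algorithmic}
\end{algorithm}

\subsection{Packed mapping and its kernel}

The idea is visible for two bits.
If $x=c_1(1+\xi c_2)$ with $\xi$ small, then $c_1\approx x$ and $c_2\approx(x^2-1)/(2\xi)$.
Thus quadratics read four combinations from one coordinate, although they interpolate arbitrary values at only three points.

\begin{lemma}\label{lem:code}
Let $k\ge1$, $b=\lceil\log_22k\rceil$ and $\varepsilon>0$.
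In each of the following cases, there are a partition $\calC_1,\dots,\calC_n$ of $\calC$ and a map $\psi:\calC\to\bbR^d$, using at most $m$ coordinates, such that every bit $c_j$ is uniformly within $\varepsilon$ of $W$.
\begin{enumerate}
\item[(i)] $bd\le m$, with $n\le2mN/(2k)^d$.
\item[(ii)] $bd\ge m$ and $2k=2^b$, with $n=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose distinct $\sigma_1,\dots,\sigma_k\in\{\pm1\}^{b-1}$ and put $\Sigma=\{\sigma_1,\dots,\sigma_k\}\times\{\pm1\}$.
Let $w(x)=\prod_{i\le k}(x-i)$, and encode $(\sigma_i,e)$ by $x=i+e\xi/w'(i)$.
As $\xi\to0$, we have $w(x)/\xi=e+O(\xi)$.
Lagrange interpolation at $1,\dots,k$ gives the bits of $\sigma_i$ with error $O(\xi)$.
Applying this code in each coordinate handles $\Sigma^d$.

In case (ii), pad $\bc$ with constant bits and use $\lceil m/b\rceil$ coordinates.
In case (i), take $\lceil mN/(2k)^d\rceil$ copies of $\Sigma^d\times\{1\}^{m-bd}$, each multiplied coordinatewise by an independent uniform sign vector.
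The expected number of uncovered points is at most $Ne^{-m}<1$, so some choice covers $\calC$.
Assign each point to a copy that contains it, and undo the signs before encoding.
\end{proof}

In case (ii), the left inverse of $\psi$ is computed one coordinate at a time, so no table of all $N$ combinations is needed.
For $k=0$ we use $N$ singleton cells and $\psi=0$.

\begin{lemma}\label{lem:upper}
Consider either the Mat\'ern family with $k=\lfloor\nu\rfloor$, or the SE family with $n=1$.
For every $\delta$ and $T$, there is a $\delta$-expressive model in dimension $d$ such that Algorithm~\ref{alg} has
\[
\sup_{f\in\calF}\bbE R_T\le C\sqrt{T\dim(W)\log(NT)} .
\]
\end{lemma}

\begin{proof}
Fix $\psi$ from Lemma~\ref{lem:code} with $\varepsilon=\min\{\delta/2,T^{-2}\}$.
Let $p_{ij}$ be the polynomial that approximates $c_j$ on $\calC_i$.
Fix distinct points $y_1=0,y_2,\dots,y_n\in\bbR^d$, and set $\phi(\bc)=y_i+r\psi(\bc)$ on $\calC_i$.
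We will take $r$ small, and the implied constants below do not depend on $r$ or $\zeta$.

For the Mat\'ern family, take $\ell=1$ and $a=\zeta r^{-2\nu}$.
Split \eqref{eq:rep} at $s=r^{-2}$.
By \eqref{eq:taylor}, every $f\in\calF$ is within $O(\sqrt\zeta)$ of $W$, and we fix $\zeta$ to make this at most $\varepsilon$.
Let $\chi$ be a smooth function of small compact support that equals one near the origin, and put
\[
g_j(x)=\sum_i\chi(x-y_i)\,p_{ij}\big((x-y_i)/r\big).
\]
The Mat\'ern RKHS is a Sobolev space, so it contains every translate of $\chi$ times a monomial.
Hence $\|g_j\|_K=O(r^{-k}/\sqrt a)=O(r^{\nu-k}/\sqrt\zeta)$, and \eqref{eq:expr} holds for small $r$.

For the SE family, take $K=r^{-2k-1}e^{-|x-x'|^2/2}$ and $g_j(x)=e^{-|x|^2/2}p_{1j}(x/r)$.
Then $\|g_j\|_K=O(\sqrt r)$, so \eqref{eq:expr} holds for small $r$.
By \eqref{eq:taylor}, every $f\in\calF$ is within $O(\sqrt r)\le\varepsilon$ of $W$.

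On bounded objectives in $W$, phased elimination has expected regret $O(\sqrt{T\dim(W)\log(NT)})$ \citep[Theorem~22.1]{lattimore}.
Perturbing the objective by $\varepsilon$ changes the law of the run by at most $\varepsilon\sqrt T/2$ in total variation.
This adds $O(\varepsilon T^{3/2})=O(1)$ to the regret.
\end{proof}

\section{Regret Analysis}

We state the three theorems first and prove them afterwards.
In Theorems~\ref{thm:matern}(a) and~\ref{thm:random}, $m\to\infty$ and $\delta=\delta_m$ tends to zero arbitrarily slowly.

\begin{theorem}[Mat\'ern kernels]\label{thm:matern}
Let $k=\lfloor\nu\rfloor$, $L=\max\{1,2k\}$ and $N_d=\max\{1,N/L^d\}$.
\begin{enumerate}
\item[(a)] Every $\delta$-expressive Mat\'ern model in any dimension $d$ satisfies, for all $T$,
\[
R_T^*\ge\tfrac1{16}\min\Big\{T,\sqrt{2^{-o(m)}N_d\,T}\Big\}.
\]
The $o(m)$ term depends only on $\nu$ and $(\delta_m)$.
\item[(b)] Suppose that $L$ is a power of two, or that $d\lceil\log_2L\rceil\le m$.
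For every $\delta$ and $T$, some $\delta$-expressive Mat\'ern model in dimension $d$ satisfies
\[
R_T^*\le C_\nu\sqrt{m^{k+1}N_d\,T\log(NT)} .
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Random mappings]\label{thm:random}
Let $\nu<3$, fix $\alpha>0$, and let $\alpha m\le d\le(1-\alpha)m$.
Let $\phi(\bc)=\bR\bc$, where $\bR$ has i.i.d.\ entries that are standard Gaussian or uniform on $[-1,1]$.
With probability $1-o(1)$, every Mat\'ern-$\nu$ kernel that makes this model $\delta$-expressive gives, for all $T$,
\[
R_T^*\ge\tfrac1{16}\min\Big\{T,\sqrt{N^{1-o(1)}\,T}\Big\}.
\]
\end{theorem}

\begin{theorem}[SE kernel]\label{thm:se}
Let $1\le d\le m$, $D=\lceil N^{1/d}\rceil$ and $P=\binom{d+D}{d}$.
There are absolute constants $c,C>0$ with the following properties.
Every $\delta$-expressive SE model in dimension $d$ has $R_T^*\ge\frac1{16}\min\{T,\sqrt{P^cT}\}$ for all $T$.
For every $\delta$ and $T$, some such model has $R_T^*\le C\sqrt{PT\log(NT)}$.
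\end{theorem}

For $\nu=1/2,3/2,5/2$ we have $L=1,2,4$, so the two parts of Theorem~\ref{thm:matern} match for every $d$.
With Mat\'ern $5/2$ and $d\le0.49m$, every expressive model has linear regret for exponentially many iterations, while $d=\lceil m/2\rceil$ allows regret $\mathrm{poly}(m)\sqrt{T\log T}$.
Theorem~\ref{thm:random} shows that a random linear mapping gains nothing in the exponent; for $d=o(m)$ this already follows from Theorem~\ref{thm:matern}.
In Theorem~\ref{thm:se}, $P=m^{\Theta(2^{m/d})}$ as long as $2^{m/d}\le\sqrt m$, and $P=N^{\Theta(1)}$ once $d\le0.99\,m/\log_2m$.

\subsection{Hidden objectives and a counting argument}

Call a model \emph{$Q$-evasive} if, for every distribution $\pi$ on $\calC$, some $f\in\calF$ has $\|f\|_\infty\ge1/2$ and $\bbE_\pi f^2\le1/Q$.

\begin{lemma}\label{lem:regret}
A $\delta$-expressive model is $m$-evasive.
If it is $Q$-evasive, then $R_T^*\ge\frac1{16}\min\{T,\sqrt{QT}\}$.
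\end{lemma}

\begin{proof}
For $w\in\calC$, the function $f=\frac1{(1+\delta)m}\sum_jw_j\,g_j\circ\phi$ lies in $\calF$ and has $f(w)\ge1/2$.
The average of $\bbE_\pi f^2$ over $w$ is at most $1/m$.
This proves the first claim, and lets us assume $Q\ge64$ in the second.

Given an algorithm, let $\pi$ be the expected empirical distribution of its queries on the zero objective.
Take $f$ for this $\pi$, with the sign chosen so that $\min f\le-1/2$.
Put $\lambda=\frac12\min\{1,\sqrt{Q/T}\}$.
The relative entropy of the run on $0$ with respect to the run on $\lambda f$ is $\lambda^2T\,\bbE_\pi f^2/2\le1/8$, so their total variation distance is at most $1/4$.
The expected fraction of queries with $f(\bc_t)<-1/4$ is at most $16/Q\le1/4$ on $0$, and hence at most $1/2$ on $\lambda f$.
Every other query costs at least $\lambda/4$, so the regret on $\lambda f$ is at least $\lambda T/8$.
\end{proof}

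We count combinations with plurisubharmonic (psh) functions.
Normalize $dd^c=\frac i\pi\partial\bar\partial$.
Then $(dd^c\frac12\log(1+|z|^2))^d$ has total mass one, and $(dd^c|\im z|^2)^d$ is $d!/\pi^d$ times Lebesgue measure.
We use the following standard fact \citep[Chapter~III, \S4 and \S7]{demailly}.
Let $\Phi_0$ be a smooth psh function on $\bbC^d$.
Let $\Phi$ be psh, equal to $\Phi_0$ outside a compact set $E$, and locally bounded except at $M$ points $x_i$, near which $\Phi=\theta\log|z-x_i|+O(1)$.
Then
\begin{equation}\label{eq:ma}
M\theta^d\le\int_E(dd^c\Phi_0)^d .
\end{equation}
Indeed, $(dd^c\Phi)^d$ has an atom of mass $\theta^d$ at each $x_i$, and by Stokes' theorem the two measures give $E$ the same mass.

\begin{lemma}\label{lem:poles}
Let $F$ be a holomorphic map from $\bbC^d$ to a Banach space, with $\{\|F\|\le1\}$ bounded.
Let $x_1,\dots,x_M$ lie in distinct components $\Omega_i$ of $\{\|F\|<1\}$, with $\|F(x_i)\|\le\eta$.
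Suppose that $\eta>0$, $\theta\in(0,1)$ and $\eta^{1-\theta}<1/4$.
Then there is a psh function $U$ that equals $\max\{\log\|F\|,-1\}$ outside $\bigcup_i\Omega_i$, is locally bounded away from the $x_i$, and equals $\theta\log|z-x_i|+O(1)$ near $x_i$.
\end{lemma}

\begin{proof}
Choose $\tau>0$ with $\tau\operatorname{diam}\Omega_i\le\eta$ for all $i$.
Put
\[
G_i(z)=\max\{\|F(z)-F(x_i)\|,\ \tau|z-x_i|\},\qquad v_i=\theta\log G_i-\log2 .
\]
The functions $v_i$ and $\log\|F\|$ are psh, and $G_i$ is within $\eta$ of $\|F\|$ on the closure of $\Omega_i$.
On $\Omega_i$, define $U=v_i$ where $\|F\|\le2\eta$, and $U=\max\{v_i,\log\|F\|\}$ elsewhere.

Where $\|F\|=2\eta$ we have $e^{v_i}\ge\eta^\theta/2>2\eta$, so $U=v_i$ in a neighborhood.
On $\partial\Omega_i$ we have $e^{v_i}\le(1+\eta)/2<1=\|F\|$, so $U=\log\|F\|$ in a neighborhood.
Thus $U$ is psh near every point.
The remaining claims follow from $\tau|z-x_i|\le G_i(z)=O(|z-x_i|)$.
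\end{proof}

We apply this with coordinates of the form $g^2-1$.
If $|g^2-1|<1$, then $\operatorname{Re}g\ne0$, so the sign of $\operatorname{Re}g$ is constant on each component.
Points with different sign vectors therefore lie in different components.

\begin{lemma}\label{lem:bezout}
Let $p=(p_j)_{j\in J}$ be a finite family of complex polynomials on $\bbC^d$ of degree at most $k$, where $k\ge1$.
If $\theta\in(0,1)$ and $(3\delta)^{1-\theta}<1/4$, then at most $(2k/\theta)^d$ sign vectors lie within $\delta$ of $p(\bbC^d)$ in the maximum norm.
\end{lemma}

\begin{proof}
Let $M$ be the number of these sign vectors, and choose a point $x_i$ for each of them with $\max_j|p_j(x_i)^2-1|\le3\delta$.
Apply Lemma~\ref{lem:poles} with $\eta=3\delta$ to $F(z)=((p_j(z)^2-1)_j,\tau z)$, in the maximum norm and with $\tau$ small.

For $\varepsilon>0$, let $\Phi_0=(k+\varepsilon)\log(1+|z|^2)-A$, where $A$ is so large that $\Phi_0<-1$ on $\{\|F\|\le1\}$.
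Set $\Phi=U$ on $\bigcup_i\Omega_i$ and $\Phi=\max\{U,\Phi_0\}$ elsewhere.
This function is psh, because $U=0>\Phi_0$ on each $\partial\Omega_i$.
It equals $\Phi_0$ near infinity, because $F$ has degree at most $2k$.
Now \eqref{eq:ma} gives $M\theta^d\le(2k+2\varepsilon)^d$.
Let $\varepsilon\to0$.
\end{proof}

\subsection{On Theorem~\ref{thm:matern}}

Here $k=\lfloor\nu\rfloor$, and constants depend only on $\nu$.
Rescaling $\phi$ and $\ell$ together does not change $\calF$.
Since $\mu$ has total mass at least $1/2$, we can rescale so that $\mu([1,\infty))=1/4$.
The median of $\mu$ is a constant multiple of $\ell^{-2}$ and is now at most one, so $\ell^{-2}\le C$.
Also $1/4\ge ae^{-\nu/\ell^2}/\nu$, so $a\le C$.
We have thus \emph{normalized} the model:
\begin{equation}\label{eq:norm}
\mu([1,\infty))=\tfrac14,\qquad \mu(ds)\le Cs^{-\nu-1}ds .
\end{equation}

\begin{lemma}\label{lem:bumps}
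If $\phi(\calC)$ in a normalized model contains $n$ points at mutual distances greater than $2\sqrt m$, then the model is $n$-evasive.
\end{lemma}

\begin{proof}
For each such point $x_i$, let $f_i(x)=2\int_1^\infty e^{-s|x-x_i|^2/2}\mu(ds)$.
Then $\|f_i\|_K\le1$, $f_i(x_i)=1/2$ and $0\le f_i(x)\le\frac12e^{-|x-x_i|^2/2}$.
Any $x$ is within $\sqrt m$ of at most one $x_i$, so $\sum_if_i(x)^2\le\frac14(1+Ne^{-m})\le1$.
Hence, for every $\pi$, some $i$ has $\bbE_\pi(f_i\circ\phi)^2\le1/n$.
\end{proof}

A model with small regret must therefore put many combinations in one ball.
The next lemma is the main step.
It shows that on a large part of such a ball, the bits are polynomials of degree $\lfloor\nu\rfloor$, whatever the dimension.

\begin{lemma}\label{lem:local}
In a normalized $\delta$-expressive model, let $Y_0\subseteq\calC$ be mapped into a ball of radius $\sqrt m\log m$.
There are $Y\subseteq Y_0$ with $|Y|\ge2^{-o(m)}|Y_0|$, a set $J\subseteq\{1,\dots,m\}$, and complex polynomials $p_j$ of degree at most $k$, such that the members of $Y$ agree outside $J$ and
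\[
|p_j(\phi(\bc))-c_j|\le\delta+o(1)\qquad\text{for all }\bc\in Y,\ j\in J .
\]
The $o(\cdot)$ terms depend only on $\nu$.
\end{lemma}

\begin{proof}
Fix $\varepsilon>0$ and $\gamma>0$ with
\[
\gamma<\min\{1,\ \nu,\ (1-3\varepsilon)(k+1)-\nu\}.
\]
Say that functions $e_1,\dots,e_m$ are \emph{small at $x$} if $\frac1m\sum_j|e_j(x)|^2\le Cm^{-\gamma}$.
We identify combinations with their images, start from $Y=Y_0$, and shrink $Y$ in six steps.

\emph{Step 1: choosing a radius.}
Start with $r=\sqrt m\log m$.
While $r>m^{-1/2}$ and some ball of radius $r/2$ contains at least a fraction $m^{-2\nu}$ of $Y$, restrict $Y$ to that ball and halve $r$.
This stops after $O(\log m)$ rounds and keeps a fraction $e^{-O(\log^2m)}$ of the points.
Translate so that $|x|\le r$ on $Y$.
Put $s_+=m^\varepsilon/r^2$ and $s_-=m^{-A}$, for a large constant $A$.
Using \eqref{eq:rep}, split each $g_j$ from \eqref{eq:expr} over the intervals
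\[
I_1=(0,s_-),\qquad I_2=[s_-,s_+),\qquad I_3=[s_+,\infty).
\]

\emph{Step 2: short length scales.}
The sum $\sum_{x\in Y}g_j^{I_3}(x)^2$ is at most the top eigenvalue of the Gram matrix on $Y$ of the kernel mixed over $I_3$.
That eigenvalue is at most the largest row sum.
Since $\mu(I_3)\le Cr^{2\nu}$,
\[
\frac1{|Y|}\sum_{x\in Y}g_j^{I_3}(x)^2\le Cr^{2\nu}\max_{x\in Y}\frac1{|Y|}\sum_{x'\in Y}e^{-s_+|x-x'|^2/2}.
\]
If $r\le m^{-1/2}$, this is at most $Cm^{-\nu}$.
Otherwise Step 1 bounds it by $Cr^{2\nu}(m^{-2\nu}+e^{-m^\varepsilon/8})\le m^{-\nu+o(1)}$.
By Markov's inequality, the $g_j^{I_3}$ are small on at least half of $Y$.
Keep that half.

\emph{Step 3: long length scales.}
By \eqref{eq:taylor} and \eqref{eq:norm}, $|g_j^{I_1}-\Tay_0g_j^{I_1}|^2\le Cr^{2k+2}s_-^{k+1-\nu}$ on $Y$.
This is at most $1/m$ when $A$ is large enough.

\emph{Step 4: freezing the norm.}
Let $A'$ be another large constant.
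At the cost of a factor polynomial in $m$, assume that $\rho-m^{-A'}\le|x|^2\le\rho$ on $Y$, for some $\rho$.
For $g=g_j$, define the entire function
\[
\tilde g(z)=\int_{I_2}e^{-s\rho/2}\,h_s(\sqrt s\,z)\,\mu(ds).
\]
On $Y$ we have $|g^{I_2}-\tilde g|\le s_+m^{-A'}\mu(I_2)^{1/2}\le1/m$ when $A'$ is large enough.

The isometry of $\bbF_d$ stated before \eqref{eq:rep} and the Leibniz rule give, for real $x$,
\[
\|\nabla^nh(x)\|_F\le e^{|x|^2/2}\|h\|\sum_i\binom ni|x|^{n-i}\sqrt{i!}\le e^{|x|^2/2}\|h\|\,(|x|+\sqrt n)^n .
\]
For $x\in Y$ and $s\in I_2$, we have $|x|^2\le\rho$ and $(\sqrt s|x|+\sqrt n)^2\le4nm^\varepsilon$.
The Cauchy--Schwarz inequality and $n^n\le e^nn!$ now give, for $n>k$,
\begin{equation}\label{eq:deriv}
\frac{\|\nabla^n\tilde g(x)\|_F^2}{n!}\le(4em^\varepsilon)^n\int_{I_2}s^nd\mu\le Cs_+^{-\nu}(4em^\varepsilon s_+)^n .
\end{equation}

\emph{Step 5: a random center.}
Let $Z$ have density $\pi^{-d}e^{-|z|^2}$ on $\bbC^d$, and let $\tau^2=r^2m^{\varepsilon-1}$.
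For $x\in Y$, write $\tilde g(x+tZ)=\sum_na_nt^n$.
The $a_n$ are orthogonal random variables with $\bbE|a_n|^2=\|\nabla^n\tilde g(x)\|_F^2/n!$.
Restricting the Taylor polynomial at $x+\tau Z$ to this line gives
\[
\Tay_{x+\tau Z}\,\tilde g(x)-\tilde g(x)=\sum_{n>k}a_n\tau^n\sum_{i\le k}(-1)^i\binom ni .
\]
The inner sum is at most $2^n$ in absolute value.
By \eqref{eq:deriv}, the mean square of this error is at most
\[
Cs_+^{-\nu}\sum_{n>k}(16e\,m^{3\varepsilon-1})^n\le m^{\nu-(1-3\varepsilon)(k+1)+o(1)}\le m^{-\gamma}.
\]
Let $G_x$ be the set of centers $w\in\bbC^d$ for which the functions $\Tay_w\tilde g_j-\tilde g_j$ are small at $x$.
Markov's inequality gives $\Pr(x+\tau Z\in G_x)\ge1/2$.
The density of $x+\tau Z$ with respect to $\tau Z$ has second moment $e^{2|x|^2/\tau^2}$.
By the Cauchy--Schwarz inequality,
\[
\Pr(\tau Z\in G_x)\ge\tfrac14\exp(-2m^{1-\varepsilon}).
\]
Thus a single center $w$ lies in $G_x$ for a fraction $2^{-o(m)}$ of $Y$.
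Keep these points.

\emph{Step 6: discarding bad bits.}
Let $p_j=\Tay_0g_j^{I_1}+\Tay_w\tilde g_j$.
By Steps 2--5, the functions $p_j-g_j$ are small at every point of $Y$.
So each $\bc\in Y$ has at most $Cm^{1-\gamma/2}$ indices $j$ with $|p_j-g_j|>m^{-\gamma/4}$.
There are $2^{o(m)}$ possibilities for this index set together with the values of $\bc$ on it.
Keep the points that share the most common possibility, and let $J$ be the complement of their index set.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matern}]
For (a), normalize the model.
Take a maximal subset of $\phi(\calC)$ with mutual distances greater than $2\sqrt m$, and let $n$ be its size.
By Lemmas~\ref{lem:regret} and~\ref{lem:bumps}, it suffices to prove $n\ge2^{-o(m)}N_d$.

Some ball of radius $2\sqrt m$ contains at least $N/n$ points.
Lemma~\ref{lem:local} yields a set $Y$ with $|Y|\ge2^{-o(m)}N/n$, whose members have distinct restrictions to $J$.
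If $k=0$, the $p_j$ are constants, so $|Y|=1$.
If $k\ge1$ and $d\le m$, Lemma~\ref{lem:bezout} applies with $\theta=1-o(1)$ and gives $|Y|\le2^{o(m)}(2k)^d$.
If $k\ge1$ and $d>m$, then $N_d=1$ and there is nothing to prove.

For (b), apply Lemmas~\ref{lem:code} and~\ref{lem:upper}, with $\dim W\le2mN_d(m+1)^k$.
\end{proof}

\subsection{On Theorem~\ref{thm:random}}

The proof rests on the fact that the odd part of a quadratic is linear.
To find reflected pairs we use reverse hypercontractivity \citep{mossel}.
It states that if $Y,Y'\subseteq\calC$ have density $\sigma$, $\bc$ is uniform, and $\bc''$ is obtained by flipping each bit of $\bc$ independently with probability $\beta\le1/2$, then $\Pr(\bc\in Y,\bc''\in Y')\ge\sigma^{1/\beta}$.

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Fix a nonzero $u\in\{0,\pm1\}^m$.
The coordinates of $\bR u/|u|$ are independent and log-concave with variance at least $1/3$, so their densities are bounded by an absolute constant.
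Hence $\Pr(|\bR u|\le\tau\sqrt m|u|)\le(C\tau/\sqrt\alpha)^d\le4^{-m}$ for a small $\tau=\tau(\alpha)$.
A union bound and the standard operator norm estimate \citep[Theorem~4.4.5]{vershynin} show that, with probability $1-o(1)$,
\begin{equation}\label{eq:bilip}
\tau\sqrt m\,|u|\le|\bR u|\le C_1\sqrt m\,|u|\qquad\text{for all }u\in\{0,\pm1\}^m .
\end{equation}
Assume \eqref{eq:bilip}, and normalize the model, so that $\phi(\bc)=\lambda\bR\bc$ for some $\lambda>0$.

Suppose first that $C_1\lambda\sqrt m\le\log m$.
Then Lemma~\ref{lem:local} applies to $Y_0=\calC$ and gives a set $Y$ of density $2^{-o(m)}$.
Let $\bc$ be uniform, and let each bit of $\bc'$ agree with that of $\bc$ independently with probability $\alpha/4$.
Reverse hypercontractivity for $Y$ and $-Y$ gives $\Pr(\bc,\bc'\in Y)\ge2^{-o(m)}$.
The two vectors agree in more than $\alpha m/2$ places with probability $e^{-\Omega(m)}$.
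Given their midpoint $w$, the vector $\bc$ is uniform on the subcube whose free coordinates are the zeros of $w$.
So for some $w$, at least $2^{(1-\alpha/2)m-o(m)}$ points $\bc\in Y$ have $2w-\bc\in Y$.

Every free coordinate $j$ lies in $J$, since $\bc$ and $2w-\bc$ differ there.
As $k\le2$, the polynomial $\frac12\big(p_j(x)-p_j(2\lambda\bR w-x)\big)$ has degree at most one.
At the images of these points it equals $c_j+o(1)$.
Lemma~\ref{lem:bezout} with degree one bounds their number by $2^{d+o(m)}\le2^{(1-\alpha)m+o(m)}$, which is a contradiction for large $m$.

Hence $C_1\lambda\sqrt m>\log m$.
By \eqref{eq:bilip}, combinations whose images are within $2\sqrt m$ of each other differ in $O(m/\log^2m)$ bits.
Each combination thus has $2^{o(m)}$ such neighbors, and a maximal separated set has size $N^{1-o(1)}$.
Lemmas~\ref{lem:bumps} and~\ref{lem:regret} complete the proof.
\end{proof}

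\subsection{On Theorem~\ref{thm:se}}

For the SE kernel there is no a priori bound on the degree, because the amplitude is unrestricted.
We count the combinations against the volume of a set defined by the top eigenspace of the kernel.

For a positive operator $A$ on $\bbF_d$, let $H_A(z)=\langle A\hat k_z,\hat k_z\rangle$, where $\hat k_z$ is the normalized reproducing kernel at $z$.
Write $\|A\|_p$ for the Schatten norm and $dV$ for Lebesgue measure divided by $\pi^d$.
Then $\int H_A\,dV=\Tr A$.

\begin{lemma}\label{lem:husimi}
If $p>1$ and $q=p2^p$, then $\int H_A^q\,dV\le(4/q)^d\|A\|_p^q$.
\end{lemma}

\begin{proof}
For $d=1$ and $1\le p\le q$, \citet[Theorem~6 and Remark~5]{depalma} proves that
\[
\int H_A^q\,dV\le\frac{\|A\|_p^q}{q}\sup_{0\le u<1}\frac{(1-u^p)^{q/p}}{1-u}.
\]
It is stated for operators of unit trace, and extends by scaling and monotone convergence.
For $u\le3/4$, the ratio is at most $4$.
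For $u\ge3/4$, it is at most $p\exp(-(2^p-1)u^p)\le p\exp(1-(3/2)^p)\le1$.

De Palma's statement for $d>1$ is conditional on a conjecture, so we prove that case by induction.
Write $\bbF_d=\bbF_1\otimes\bbF_{d-1}$.
For $w\in\bbC$, let $\Pi_w$ be the projection onto $\hat k_w$ in $\bbF_1$, and let $A_w$ be the compression of $A$ to $\hat k_w\otimes\bbF_{d-1}$.
Then $H_A(w,z')=H_{A_w}(z')$.

For positive trace class $B,B'$ and $0<s<1$, the quantity $\Tr[B^sB'^{\,1-s}]$ does not decrease when the partial trace $\Tr_2$ is applied to both operators \citep{lieb,uhlmann}.
Put $A'=(\Tr_2A^p)^{1/p}$.
Taking the supremum over positive $\sigma$ of unit trace gives
\[
\|A_w\|_p=\sup_\sigma\Tr\big[(A^p)^{1/p}(\Pi_w\otimes\sigma)^{1-1/p}\big]\le\Tr[A'\Pi_w]=H_{A'}(w).
\]
Integrate over $z'$ using the induction hypothesis, and then over $w$ using the case $d=1$ and $\|A'\|_p=\|A\|_p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:se}]
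For the upper bound, use Lemma~\ref{lem:code}(ii) and Lemma~\ref{lem:upper} with $k=2^{\lceil m/d\rceil-1}\le D$.
Then $\dim W\le P$.

For the lower bound, suppose that the model is not $Q$-evasive.
By Lemma~\ref{lem:regret}, it suffices to deduce that $\log Q\ge c'\log P$ for an absolute $c'>0$.
Rescale so that $K=ae^{-|x-x'|^2/2}$, where $a\ge0.98$.

\emph{Step 1: a subspace of small dimension.}
By homogeneity, the assumption gives a distribution $\pi$ on $X=\phi(\calC)$ such that
\begin{equation}\label{eq:design}
g(x)^2\le\tfrac14\max\{\|g\|_K^2,\ Q\,\bbE_\pi g^2\}\qquad\text{for all $g$ and all }x\in X .
\end{equation}
Diagonalize the form $\bbE_\pi g^2$ in an orthonormal basis $(e_i)$ of the RKHS.
Let $e_1,\dots,e_n$ be the elements with eigenvalue above $1/Q$.
On their span, \eqref{eq:design} reads $g(x)^2\le\frac Q4\bbE_\pi g^2$.
So the squares of an $L^2(\pi)$-orthonormal basis of that span sum to at most $Q/4$ on $X$, and integrating gives $n\le Q/4$.
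On the orthogonal complement, \eqref{eq:design} shows that $e(z)=(e_i(z))_{i>n}$ has $\|e(x)\|\le1/2$ for $x\in X$.

Write $e_i(z)=\sqrt a\,e^{-z\cdot z/2}h_i(z)$, where $(h_i)$ is an orthonormal basis of $\bbF_d$.
Let $\Pi$ project onto the span of $h_1,\dots,h_n$, and put
\[
H(z)=H_\Pi(z)=e^{-|z|^2}\sum_{i\le n}|h_i(z)|^2,\qquad E=\{H\ge1/2\},\qquad u(z)=ae^{2|\im z|^2}.
\]
Then $\|e\|^2=u(1-H)$ and $|g_j|^2\le u$ on $\bbC^d$.
The set $E$ is compact, since $H$ vanishes at infinity.

\emph{Step 2: $E$ has large volume.}
Consider the holomorphic map $F=\big((g_j^2-1)_j,(\sqrt3\,e)^{\otimes40}\big)$, normed by
\[
\|F\|=\max\Big\{\max_j|g_j^2-1|,\ (3\|e\|^2)^{20}\Big\}.
\]
On $X$ we have $\|F\|\le0.03$.
Outside $E$, the second term is at least $(1.5u)^{20}>1+u$, so it is the larger term and exceeds one.
Lemma~\ref{lem:poles} therefore applies to all $N$ points, with $\theta=1/2$.
It gives a psh function $U$ that equals $20\log(3u(1-H))$ outside $E$.

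The derivatives of $H$ are bounded independently of $d$.
Indeed, for a unit vector $\omega$ and $t\in\bbC$, we have $H(z+t\omega)=e^{-|t|^2}\|b(t)\|^2$, where
\[
b(t)=e^{-|z|^2/2-t\,\omega\cdot\bar z}\big(h_i(z+t\omega)\big)_{i\le n}
\]
is holomorphic and $\|b(t)\|\le e^{|t|^2/2}$.
Cauchy's estimates bound its first two derivatives at $t=0$ by absolute constants.

Fix a smooth $\chi$ on $[0,1]$ that equals $-\log(1-h)$ for $h\le1/2$.
By these bounds, $20\chi(H)+C_0|\im z|^2$ is psh for an absolute constant $C_0$.
Its sum with $U$ equals $20\log(3a)+C_2|\im z|^2$ outside $E$, where $C_2=40+C_0$.
Now \eqref{eq:ma} gives $N2^{-d}\le C_2^d\,d!\,V(E)$.
Consequently,
\begin{equation}\label{eq:vol}
V(E)\ge(\kappa/d)^d,\qquad\text{where }\kappa=N^{1/d}/(2C_2).
\end{equation}

\emph{Step 3: large volume forces large rank.}
Note that $\kappa\le D\le4C_2\kappa$.
There are three cases.

If $\kappa<16$, then $\log P\le D\log(d+1)=O(\log m)$, and $Q>m$ by Lemma~\ref{lem:regret}.

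If $\kappa\ge4d$, then $Q\ge2n=2\int H\,dV\ge V(E)\ge(\kappa/d)^d$.
On the other hand, $\log P\le d\log(e+eD/d)=O(d\log(\kappa/d))$.

If $16\le\kappa<4d$, put $q=8d/\kappa>2$ and define $p$ by $q=p2^p$.
Then $p>1$ and $p\ge\frac12\log_2q$.
Lemma~\ref{lem:husimi} and \eqref{eq:vol} give $2^{-q}(8/q)^d\le(4/q)^dn^{q/p}$.
Therefore
\[
\log_2Q\ge\log_2n\ge p\Big(\frac\kappa8-1\Big)\ge\frac\kappa{32}\log_2\frac{8d}\kappa .
\]
On the other hand, $\log P\le D\log(e+ed/D)=O(\kappa\log(8d/\kappa))$.

In every case $\log Q\ge c'\log P$, as required.
\end{proof}

\section{Discussion}

\paragraph{Preserving distances.}
\citet{kim} justify the random mapping by the Johnson--Lindenstrauss lemma.
In Theorem~\ref{thm:random}, the mapping preserves \emph{all} distances on the cube up to a constant factor, by \eqref{eq:bilip}, and the regret still has the largest possible exponent.
The property that matters is whether the bits are polynomials of low degree in the latent coordinates.

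\paragraph{Kernel-specific regret bounds.}
Rates such as $T^{(\nu+d)/(2\nu+d)}$ do not mention $N$, but their constants depend on the dimension, the RKHS norm and the size of the domain in length scales.
Our lower bounds hold at every horizon.
They show that no choice of these parameters gives a useful guarantee before $2^{-o(m)}N_d$ evaluations, once the guarantee covers the linear objectives.

\paragraph{Scope.}
The theorems concern what can be guaranteed from a fixed mapping and an RKHS assumption, with noisy observations.
They do not say that a given heuristic fails on a given objective, and they do not cover encoders that are retrained during the run.
Theorem~\ref{thm:random} assumes a single length scale; with separate length scales, Theorem~\ref{thm:matern} still applies.
The $o(m)$ terms are asymptotic, and we make no numerical claims for small $m$.

\paragraph{Computation.}
The optimal models lie close to the flat limit and depend on the horizon.
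Algorithm~\ref{alg} works with polynomial features, so it does not form their ill-conditioned kernel matrices.
We bound its regret and make no claim about its running time.

\paragraph{Remaining gaps.}
When $2\lfloor\nu\rfloor$ is positive and not a power of two, the bounds of Theorem~\ref{thm:matern} are shown to match only for $d\lceil\log_2L\rceil\le m$.
We have also not determined the best constant $c$ in Theorem~\ref{thm:se}.

\section{Conclusion}

We have determined how much a mapping to a low-dimensional space can reduce the regret of combinatorial Bayesian optimization.
Under the three standard Mat\'ern kernels, each latent dimension removes exactly zero, one or two bits from the search.
A random linear mapping that compresses by any fixed ratio removes only $o(m)$ bits in total.
Under the SE kernel any fixed compression ratio is possible, at a cost that is doubly exponential in that ratio.

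\begin{thebibliography}{99}\small

\bibitem[Baptista and Poloczek(2018)]{baptista}
R.~Baptista and M.~Poloczek. Bayesian optimization of combinatorial structures. \emph{ICML}, 2018.

\bibitem[Barthelm\'e et~al.(2023)]{barthelme}
S.~Barthelm\'e, P.-O.~Amblard, N.~Tremblay, and K.~Usevich. Gaussian process regression in the flat limit. \emph{Annals of Statistics}, 2023.

\bibitem[Buhovsky et~al.(2023)]{buhovsky}
L.~Buhovsky, I.~Polterovich, L.~Polterovich, E.~Shelukhin, and V.~Stojisavljevi\'c. Persistent transcendental B\'ezout theorems. arXiv:2307.02937, 2023.

\bibitem[Demailly(2012)]{demailly}
J.-P.~Demailly. \emph{Complex Analytic and Differential Geometry}. Universit\'e de Grenoble, 2012.

\bibitem[De~Palma(2018)]{depalma}
G.~De~Palma. The Wehrl entropy has Gaussian optimizers. \emph{Letters in Mathematical Physics}, 2018. arXiv:1703.02552.

\bibitem[Deshwal et~al.(2023)]{deshwal}
A.~Deshwal, S.~Ament, M.~Balandat, E.~Bakshy, J.~R.~Doppa, and D.~Eriksson. Bayesian optimization over high-dimensional combinatorial spaces via dictionary-based embeddings. \emph{AISTATS}, 2023.

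\bibitem[Driscoll and Fornberg(2002)]{driscoll}
T.~A.~Driscoll and B.~Fornberg. Interpolation in the limit of increasingly flat radial basis functions. \emph{Computers \& Mathematics with Applications}, 2002.

\bibitem[G\'omez-Bombarelli et~al.(2018)]{gomez}
R.~G\'omez-Bombarelli et~al. Automatic chemical design using a data-driven continuous representation of molecules. \emph{ACS Central Science}, 2018.

\bibitem[Janz et~al.(2026)]{janz}
D.~Janz, A.~Akhavan, and A.~B.~Tsybakov. Maximum effective dimension and information gain. arXiv:2608.24450, 2026.

\bibitem[Kim et~al.(2022)]{kim}
J.~Kim, S.~Choi, and M.~Cho. Combinatorial Bayesian optimization with random mapping functions to convex polytopes. \emph{UAI}, 2022. arXiv:2011.13094.

\bibitem[Lattimore and Szepesv\'ari(2020)]{lattimore}
T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem[Ledoux and Talagrand(1991)]{ledoux}
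M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[Lieb(1973)]{lieb}
E.~H.~Lieb. Convex trace functions and the Wigner--Yanase--Dyson conjecture. \emph{Advances in Mathematics}, 1973.

\bibitem[Liu et~al.(2021)]{liu}
Y.~Liu, Y.~Wang, and A.~Singh. Smooth bandit optimization: generalization to H\"older space. \emph{AISTATS}, 2021.

\bibitem[Long et~al.(2025)]{long}
L.~Long, C.~Cartis, and P.~Fink Shustin. Nonlinear dimensionality reduction techniques for Bayesian optimization. arXiv:2510.15435, 2025.

\bibitem[Ma and Scarlett(2026)]{ma}
C.~Ma and J.~Scarlett. A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.

\bibitem[Maus et~al.(2022)]{maus}
N.~Maus, H.~T.~Jones, J.~S.~Moore, M.~J.~Kusner, J.~Bradshaw, and J.~R.~Gardner. Local latent space Bayesian optimization over structured inputs. \emph{NeurIPS}, 2022.

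\bibitem[Mossel et~al.(2006)]{mossel}
E.~Mossel, R.~O'Donnell, O.~Regev, J.~E.~Steif, and B.~Sudakov. Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami--Beckner inequality. \emph{Israel Journal of Mathematics}, 2006.

\bibitem[Oh et~al.(2019)]{oh}
C.~Oh, J.~M.~Tomczak, E.~Gavves, and M.~Welling. Combinatorial Bayesian optimization using the graph Cartesian product. \emph{NeurIPS}, 2019.

\bibitem[Scarlett et~al.(2017)]{scarlett}
J.~Scarlett, I.~Bogunovic, and V.~Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. \emph{COLT}, 2017.

\bibitem[Srinivas et~al.(2010)]{srinivas}
N.~Srinivas, A.~Krause, S.~Kakade, and M.~Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. \emph{ICML}, 2010.

\bibitem[Uhlmann(1977)]{uhlmann}
A.~Uhlmann. Relative entropy and the Wigner--Yanase--Dyson--Lieb concavity in an interpolation theory. \emph{Communications in Mathematical Physics}, 1977.

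\bibitem[Vershynin(2018)]{vershynin}
R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[Wang et~al.(2016)]{wang}
Z.~Wang, F.~Hutter, M.~Zoghi, D.~Matheson, and N.~de~Freitas. Bayesian optimization in a billion dimensions via random embeddings. \emph{Journal of Artificial Intelligence Research}, 2016.

\bibitem[Warren(1968)]{warren}
H.~E.~Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Transactions of the American Mathematical Society}, 1968.

\end{thebibliography}

\end{document}
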